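# The Number of File Groups in Optimal Uncoded Placement for the Structured Clique Cover Delivery of Nonuniform Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $K$ caches, i.i.d. nonuniform demands, cache-symmetric uncoded placement, and the zero-padded structured clique cover delivery of Maddah-Ali and Niesen. Earlier work states that an optimal placement has at most three file groups and results from memory sharing between base-cases, which are optimal placements in which all bits of a file are stored in the same number of caches. We ask whether base-cases suffice, and how many groups they can have. They suffice for $K\le 3$, but not for any $K\ge16$. For each fixed $K\ge 16$ there are libraries whose unique optimal placement has arbitrarily many groups, assigns memory on an arbitrarily fine scale, and strictly outperforms memory sharing between base-cases. We also prove that the largest number of groups in a base-case is
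$$\log_2\log_2K+\log^*K+O(1),$$
where $\log^*$ is the iterated logarithm. For any positive storage price, the best placement with one caching level per file is found by a polynomial time recursion.

## I. Introduction

### A. Background

In coded caching [1], [2], a server holding $N$ files is connected to $K$ caches by a broadcast link. The caches are filled before the requests are known, and the server then sends XORs of the missing parts. The Structured Clique Cover (SCC) procedure of [2] sends one XOR for each set of caches and pads its components with zeros to a common length.

We call the number of caches that store a bit its *level*. A placement specifies the fraction of each file at each level. Files with the same fractions form a *group*, and a placement is *integral* if each file uses a single level. For uniform demands, one group is enough, and memory sharing between integral placements is optimal [5], [6]. This paper determines what becomes of these two facts when the files differ in popularity.

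### B. Related Work

File grouping was introduced in [3]. A scheme that separates popular from unpopular files is within a constant factor of optimal, up to an additive term [4]. Exact optimization of the placement for SCC delivery was formulated in [5] and [6].

Our starting point is the work of Saberali, Lampe and Blake [7]. They introduced a problem in which storage is priced, recognized the expected rate as a Lovász extension, and defined base-cases. Their Theorem 1 asserts that the priced problem always has an integral solution with two groups, one of them uncached. Their Theorem 2 concludes that memory sharing between such solutions is optimal.

Deng and Dong [8] prove a bound of three groups under the *popularity-first* constraint, which requires the fraction at every nonzero level to be nondecreasing in popularity. They rely on [5, Theorem 2] for the claim that this constraint costs nothing, and they extend the bound to a modified delivery in [9]. Our results contradict [7, Theorems 1 and 2] and [5, Theorem 2], in the arXiv versions cited. They do not affect the analysis of the constrained problem in [8]. Deliveries that code across levels [10], [11] are outside our scope.

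In optimization terms, the priced problem is an instance of the Lovász relaxation of submodular cost allocation studied by Chekuri and Ene [12], whose threshold rounding we use. That relaxation is not integral in general. This does not decide the present case, where the cost functions are fixed by $K$ and only the popularities can be chosen. The reduction of concave partitioning problems to consecutive partitions is due to Chakravarty, Orlin and Rothblum [13]. Consecutive partitions also appear in a different caching model in [14].

### C. Our Contributions

The following example shows that the characterization in [7] needs revision.

**Example 1.** Let $K=2$ and $p=(\frac18,\frac18,\frac18,\frac18,\frac12)$, and consider the rate plus one fifth of the storage. Placing file 5 at level 2 and the other files at level 1 costs $\frac38+\frac35=\frac{39}{40}$. The candidates of [7] leave $j$ least popular files uncached and put the rest at one level. For $j\le4$ they cost $1+\frac{j}{20}$ at level 2 and $1+\frac{3j}{20}-\frac{j^2}{128}$ at level 1. Caching nothing costs 2. Every candidate therefore costs at least 1.

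One might hope to repair the characterization by admitting more integral placements as base-cases. We show that this is impossible, and we determine how many groups a base-case can have.

- For every $K\ge16$ and $k\ge2$, there is a library whose unique optimal placement, at a corner of the memory–rate tradeoff, has $4k-2$ groups (Theorem 1). No memory sharing between integral placements attains this corner. In particular, no function of $K$ bounds the number of groups.
- For $K\le3$, memory sharing between integral placements is optimal (Proposition 2).
- Every base-case has at most $\log_2\log_2K+\log^*K+O(1)$ groups, and this is tight up to the additive constant (Theorem 2).

Section II gives the model, and Section III develops a duality framework for constructing examples. Section IV treats general placements and Section V treats integral ones. Section VI concludes. The longer proofs are in the appendices.

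## II. Problem Setup and Formulation of Storage and Expected Rate

### A. Problem Setup

We use the model of [7]. There are $K\ge2$ caches, whose requests $d_1,\dots,d_K$ are independent and equal $n$ with probability $p_n>0$. Write $p(A)=\sum_{n\in A}p_n$, and likewise for other vectors.

A *placement* is an array $y^n_s\ge0$ with $\sum_{s=0}^Ky^n_s=1$ for every file $n$. The fraction $y_s^n$ of file $n$ is divided equally among the $\binom Ks$ sets of $s$ caches. The expected SCC rate and the storage per cache are
$$r(y)=\sum_{s=0}^{K-1}\frac{K-s}{s+1}\,\mathbb E\Big[\max_{j\le s+1}y_s^{d_j}\Big],\qquad m(y)=\sum_{n=1}^N\mu_n,\qquad \mu_n=\sum_{s=0}^K\frac sKy_s^n. \tag{1}$$

Rate Minimization with Storage Constraint (RMSC) minimizes $r(y)$ subject to $m(y)\le M$. Its value is $R^*(M)$. Joint Rate and Storage Minimization (JRSM) minimizes $r(y)+\gamma m(y)$ for a price $\gamma>0$.

**Definition 1.** A *group* is a maximal set of files with the same row $(y_0^n,\dots,y^n_K)$. A placement is *integral* if all its entries are 0 or 1. A *base-case* is an integral placement that solves JRSM for some $\gamma>0$. The levels $1,\dots,K-1$ are called *coded*.

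Memory sharing runs several placements separately on parts of the files. It achieves the convex combinations of their pairs $(m,r)$.

### B. Layers of a Placement

For $0\le x\le1$, define
$$\psi_s(x)=(K-s)(1-x)^s,\qquad \phi_s(x)=\int_0^x\psi_s(\tau)\,d\tau=\frac{K-s}{s+1}\big(1-(1-x)^{s+1}\big).$$
Each $\phi_s$ is nondecreasing, concave and subadditive. It is linear for $s\in\{0,K\}$ and strictly concave for coded $s$. For coded $s$ we also have
$$\psi_{s-1}(\tau)-2\psi_s(\tau)+\psi_{s+1}(\tau)=(1-\tau)^{s-1}\big(2\tau+(K-s-1)\tau^2\big).$$
Hence, for $x>0$,
$$0<\phi_{s-1}(x)-2\phi_s(x)+\phi_{s+1}(x)\le x^2(1+Kx/3). \tag{2}$$

For a nonempty set $A$, let $\lambda_{s,A}$ be the measure of the set of $\theta\in[0,1]$ for which $\{n:y^n_s>\theta\}=A$. The pairs $(s,A)$ with $\lambda_{s,A}>0$ are the *layers* of $y$. Writing each maximum in (1) as an integral over $\theta$ gives the Lovász extension form of the rate:
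$$y^n_s=\sum_{A\ni n}\lambda_{s,A},\qquad r(y)=\sum_{s,A}\lambda_{s,A}\,\phi_s(p(A)). \tag{3}$$
If other nonnegative weights satisfy the first identity, the second sum is an upper bound on $r(y)$, because a maximum of sums is at most the sum of the maxima.

## III. A Duality Framework for Weighted Instances

It is convenient to treat a class of equally popular files as one item. A *weighted instance* is a finite set $I$ of items with masses $q_i>0$, where $q(I)\le1$, and prices $w_i>0$. A placement of the items has cost
$$J(y)=\sum_{s,A}\lambda_{s,A}\big[\phi_s(q(A))+s\,w(A)\big].$$
JRSM is the case $q_n=p_n$ and $w_n=\gamma/K$.

Given real numbers $c_i$, define the *slack*
$$\sigma_s(A)=\phi_s(q(A))+s\,w(A)-c(A).$$
A pair $(s,A)$ is *tight* if its slack is zero.

**Lemma 1.** Suppose that all slacks are nonnegative and that exactly one placement has only tight layers. Then this placement is the unique minimizer of $J$.

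*Proof.* The layers containing any given item have total weight one. Hence $J(y)=c(I)+\sum_{s,A}\lambda_{s,A}\sigma_s(A)$. ∎

**Lemma 2.** Suppose that a weighted instance has a unique minimizer $y^*$. Then there are a library, a price $\gamma>0$ and a capacity $M$ with the following properties.

1. JRSM and RMSC have the same unique solution, and $(M,R^*(M))$ is a corner of the tradeoff.
2. This solution gives the row of each item to a nonempty class of files. If $q(I)<1$, there is one further class, which is uncached.

*Proof.* If $q(I)<1$, add an item with the missing mass and a price above $K$. Moving a fraction $\delta$ of this item to level 0 saves more than $K\delta$ in price and adds at most $K\delta$ to the rate. It is therefore uncached in every minimizer, and we may assume $q(I)=1$.

The rate is piecewise linear on the polytope of placements, and its pieces do not depend on $w$. The point $y^*$ is a vertex of a piece and is strictly better than the finitely many other vertices. It thus remains the unique minimizer on an open neighborhood of $w$. Choose prices $n_i/D$ in this neighborhood, with positive integers $n_i$ and $D$. Replace item $i$ by $n_i$ files of probability $q_i/n_i$, and set $\gamma=K/D$. On placements that are constant on classes, the JRSM objective equals $J$.

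Let $y$ solve JRSM, and average it over all permutations within classes. By convexity the average is optimal, so it is $y^*$. Moreover, Jensen's inequality holds with equality for every maximum in (1).

Suppose that $y_s^n$ is not constant on some class for a coded $s$. Consider a term in which the $s+1\ge2$ requests consist of exactly two files of that class. The permutation average of its maximum exceeds the class mean, a contradiction. So $y$ agrees with $y^*$ at all coded levels. The cost is linear at levels 0 and $K$, so by uniqueness no row of $y^*$ uses both. This forces $y=y^*$.

Put $M=m(y^*)$. Any other $y$ with $m(y)\le M$ satisfies
$$r(y)>r(y^*)+\gamma(M-m(y))\ge r(y^*).$$
Finally, $y^*$ solves JRSM for all prices near $\gamma$, so the tradeoff has an interval of supporting slopes at $M$. ∎

## IV. Optimal Placements and Memory Sharing

### A. Properties That Hold for Every Library

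The popularity-first property can be replaced by stochastic dominance.

**Proposition 1.** Let $y$ minimize the JRSM objective, either over all placements or over integral placements. If $p_n<p_{n'}$, then $\sum_{s\ge j}y_s^n\le\sum_{s\ge j}y_s^{n'}$ for every $j$. In particular, $\mu_n\le\mu_{n'}$.

*Proof.* Otherwise there are levels $t<s$ with $y^n_s>y^{n'}_s$ and $y^n_t<y^{n'}_t$. Thus some layer $(s,A)$ contains $n$ but not $n'$, and some layer $(t,B)$ contains $n'$ but not $n$. Put $b=\gamma(s-t)/K>0$ and $D=\psi_t(p(B))-\psi_s(p(A))$.

On the weight $\min(\lambda_{s,A},\lambda_{t,B})$, move $n$ from $A$ to $B$. By concavity, the cost per unit weight changes by at most $p_nD-b$. Moving $n'$ from $B$ to $A$ instead changes it by at most $b-p_{n'}D$. Both moves preserve integrality. Optimality gives $p_nD\ge b\ge p_{n'}D$, which is impossible. ∎

**Proposition 2.** If $y$ uses at most two coded levels, then memory sharing between integral placements achieves $(m(y),r(y))$. Hence such memory sharing is optimal for $K\le3$.

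*Proof.* Let the coded levels be $s$ and $t$, and omit any that is absent. For each file, cut $[0,1]$ into consecutive intervals of lengths $y^n_s,y^n_0,y^n_K,y^n_t$. Draw one uniform $\theta$, and give each file the level whose interval contains $\theta$.

Almost surely, the sets at levels $s$ and $t$ are $\{n:y^n_s>\theta\}$ and $\{n:y^n_t>1-\theta\}$. By (3), their expected rates equal those in $y$. The storage and the rates at levels 0 and $K$ are linear, so their expectations are also preserved. ∎

### B. Arbitrarily Many Groups for a Fixed Number of Caches

Three coded levels are enough to change the picture.

**Theorem 1.** Let $K\ge16$ and $k\ge2$ be integers. There are a library and a capacity $M$ for which RMSC has a unique solution, and the following hold.

1. The solution has $4k-2$ groups and uses only the levels $0,1,2,K-1,K$.
2. Different groups have different memory allocations $\mu_n$, and every subinterval of $[0,1]$ of length $1/k$ contains one of these allocations.
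3. The point $(M,R^*(M))$ is a corner of the tradeoff. Every memory sharing between integral placements with storage at most $M$ has rate greater than $R^*(M)$.

*Proof.* See Appendix B. ∎

The proof uses a planar description of the slacks. Represent item $i$ by a point $(a_i,\pi_i)$ with $a_i<1$, through $w_i=q_i(1-a_i)$ and $c_i=q_i(K-\pi_i)$. Put
$$g_s(x)=\int_0^x\big(1-(1-\tau)^s\big)d\tau,\qquad G_s(x)=(K-s)g_s(x)=(K-s)x-\phi_s(x).$$
Then
$$\sigma_s(A)=\sum_{i\in A}q_i(\pi_i-sa_i)-G_s(q(A)). \tag{4}$$
Since $G_0=G_K=0$, the slacks at levels 0 and $K$ are nonnegative exactly when $\pi_i\ge\max(0,Ka_i)$ for all $i$. In that case, the tight sets at level 0 are the sets of items with $\pi_i=0$. At level $K$ they are the sets of items with $\pi_i=Ka_i$.

Define the *line of* $(s,A)$ by $\ell_{s,A}(a)=sa+G_s'(q(A))$. For $B$ disjoint from $A$, Taylor's formula gives
$$\sigma_s(A\cup B)=\sigma_s(A)+\sum_{i\in B}q_i\big(\pi_i-\ell_{s,A}(a_i)\big)+O\big(q(B)^2\big), \tag{5}$$
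with a constant that depends only on $K$. Adding a light item therefore lowers the slack if its point is below the line, and raises it if the point is above.

We start from three tight pairs with concurrent lines. Let $h=1-2^{1-K}$, and define $z\in(0,\frac12)$ by
$$2z-z^2=\frac12+\frac{h-1/2}{(K-2)^2}. \tag{6}$$
Take items $H,C,T$ with masses $\frac12$, $z$ and $\frac12-z$. The pairs
$$(K-1,\{H\}),\qquad(2,\{C\}),\qquad(1,\{C,T\}) \tag{7}$$
have the lines
$$\ell_H(a)=(K-1)a+h,\qquad\ell_C(a)=2a+(K-2)(2z-z^2),\qquad\ell_T(a)=a+\tfrac{K-1}2.$$
By (6), these meet at a point $(a^*,\pi^*)$ with
$$a^*=\frac12-\frac{h-1/2}{K-2}\in(0,h),\qquad \pi^*=(K-1)a^*+h>Ka^*>0. \tag{8}$$

**Lemma 3.** For $K\ge16$, the points of $H,C,T$ can be chosen with $a_i<1$ and
$$\pi_H=Ka_H>0,\qquad\pi_C>\max(0,Ka_C),\qquad\pi_T=0>a_T, \tag{9}$$
so that the pairs (7) are tight and every other nonempty pair at a coded level has positive slack.

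*Proof.* See Appendix A. ∎

Appendix B splits $\ell_H$ and $\ell_T$ into two families of parallel lines. It then places light items in the resulting grid, alternately above and below a translate of $\ell_C$. Each of these items must be covered with total weight one, and this forces every coded layer to have weight $1/k$.

## V. Optimal Integral Placements

### A. Algorithm for the Best Integral Placement

Sort the files so that $p_1\le\dots\le p_N$, and let $P_n=p_1+\dots+p_n$. By Proposition 1, some best integral placement has nondecreasing levels, after permuting equally popular files. As in [13], this gives a recursion. Set $V(n,0)=KP_n$ and
$$V(n,s)=\min_{0\le j\le n}\Big\{V(j,s-1)+\phi_s(P_n-P_j)+\frac{\gamma s(n-j)}K\Big\}.$$
Here $V(n,s)$ is the least cost of placing files $1,\dots,n$ at nondecreasing levels up to $s$. Thus $V(N,K)$ is the integral optimum of JRSM, and it is computed with $O(KN^2)$ evaluations of the functions $\phi_s$. For $K\le3$ it is also the unrestricted optimum, by Proposition 2.

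### B. The Number of Groups in a Base-Case

The recursion allows $K+1$ groups. Far fewer can occur, because two coded groups are better merged unless their scales are very different.

**Lemma 4.** Let $y$ minimize the JRSM objective over integral placements. Suppose that it uses coded levels $s>t$, whose files have total probabilities $x$ and $v$. Put $u=-s\ln(1-x)$ and $u'=-t\ln(1-v)$.

1. We have $u'\le\min\{\ln K,\ \ln(1+u),\ u/2\}$.
2. If $K\ge64$ and $u\le10^{-4}$, then $t<K/32$.
3. If $u\le1$ and $s\le K/2$, then $u'+t/K\le8(u+s/K)^2$.

*Proof.* See Appendix C. ∎

Let $\log^*K$ be the number of applications of $\log_2$ needed to bring $K$ to at most 1.

**Theorem 2.** Let $\Lambda(K)=\log_2\log_2K+\log^*K$. There is an absolute constant $c$ such that the following hold for every $K\ge2$.

1. For every library and every $\gamma>0$, each minimizer of the JRSM objective over integral placements has at most $\Lambda(K)+c$ groups. In particular, this holds for every base-case.
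2. Some library has a base-case with at least $\Lambda(K)-c$ groups that is the unique solution of RMSC, among all placements, at its storage value.

*Proof.* For part 1 we may assume $K\ge64$. Let $s_1>\dots>s_L$ be the coded levels in use, where we may assume $L\ge2$. Define $u_1,\dots,u_L$ as in Lemma 4, and put $Q_i=u_i+s_i/K$.

By Lemma 4(1), $u_2\le\ln K$, and $u_{i+1}\le\log_2u_i$ whenever $u_i\ge4$. So $u_i\le4$ after $\log^*K+O(1)$ steps. Sixteen further halvings give $u_i\le10^{-4}$. By Lemma 4(2), the next index $i_0$ has $Q_{i_0}\le1/16$. If the sequence ends before $i_0$, we are done.

Otherwise, Lemma 4(3) gives $8Q_{i+1}\le(8Q_i)^2$ for all $i\ge i_0$. Hence
$$1/K\le Q_L\le2^{-2^{L-i_0}},$$
and $L\le i_0+\log_2\log_2K$. Levels 0 and $K$ add at most two groups.

Part 2 is proved in Appendix D. ∎

## VI. Conclusion

For SCC delivery, the largest number of groups in a base-case is $\log_2\log_2K+\log^*K+O(1)$. Memory sharing between integral placements gives the whole tradeoff when $K\le3$. For every $K\ge16$ it can fail to do so, and the optimal memory allocation can increase with popularity in arbitrarily small steps.

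We leave open whether such memory sharing is always optimal for $4\le K\le15$. Our results concern the exact structure of the optimum. The libraries in Theorem 1 grow with $k$, and we show only that their gain over memory sharing is positive, not that it is large.

## Appendix A: Proof of Lemma 3

Choosing the point of item $i$ is the same as choosing the affine function $L_i(s)=q_i(\pi_i-sa_i)$. We first take
$$\begin{aligned}
L_H(s)&=(K-s)\,g_{K-1}(\tfrac12),\\
L_C(s)&=G_2(z)+(s-2)\big(G_2(z)-G_1(z)\big),\\
L_T(s)&=s(K-1)\big(\tfrac14-z^2\big)/2 .
\end{aligned}$$
We show that this choice has all the required properties, except that $(1,\{C\})$ is also tight. This suffices. Indeed, add $\delta(2-s)$ to $L_C$ and $-\delta s$ to $L_T$. The pairs (7) stay tight, $(1,\{C\})$ gets slack $\delta$, and all strict inequalities persist for small $\delta>0$.

A direct calculation gives
$$L_C(s)=(K-s)g_2(z)+(s-2)(K-1)\big(g_2(z)-g_1(z)\big). \tag{10}$$
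Hence $a_C\le g_2(z)/z<1$. Also, $a_H=2g_{K-1}(\frac12)\in(0,1)$ and $a_T<0$. The conditions on $H$ and $T$ in (9) are immediate.

*The set $\{H\}$ and the sets without $H$.* The claim for $\{H\}$ holds because $g_s(\frac12)$ is strictly increasing in $s$.

By (2), $G_s(z)$ is strictly concave in $s$. Therefore $L_C(s)>G_s(z)$ for all $s\notin\{1,2\}$. This settles $\{C\}$, and the cases $s=0,K$ give the condition on $C$ in (9).

For $\tau>0$ and coded $s$, we have $G_s'(\tau)\le s(K-1)\tau$, with equality only for $s=1$. Integration and strict convexity give
$$L_T(s)\ge G_s(\tfrac12)-G_s(z)>G_s(\tfrac12-z),$$
with equality in the first step only for $s=1$. This settles $\{T\}$ and $\{C,T\}$.

*The sets containing $H$ and another item.* Put $l_i(s)=L_i(s)/(K-s)$. We must show that $\sum_{i\in A}l_i(s)>g_s(q(A))$ for coded $s$.

For $K\ge16$, the right side of (6) lies in $(\frac12,\frac12+\frac1{392})$, so $0.292<z<0.295$. Since $g_1(z)=z^2/2$ and $g_2(z)=z^2-z^3/3$, we obtain
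$$g_2(z)>0.076,\qquad g_2(z)-g_1(z)>0.034,\qquad z-g_2(z)<0.2166,$$
$$l_H>\tfrac12-\tfrac1K\ge\tfrac7{16},\qquad l_T(s)>0.081s .$$

For $s=1$, adding $H$ to a set of mass at most $\frac12$ increases $g_1$ by at most $\frac38<l_H$. The slack is therefore positive.

Now let $s\ge2$. We have $g_s(1)=\frac s{s+1}\le\frac23+\frac{s-2}{12}$, and convexity gives $g_s(1-z)\le0.708\,g_s(1)$. By (10),
$$l_H+l_C(s)+l_T(s)>0.675+0.115(s-2)>g_s(1),$$
$$l_H+l_T(s)>0.599+0.081(s-2)>g_s(1-z).$$

For the remaining set $\{H,C\}$, we have
$$l_H+l_C(s)-g_s(z+\tfrac12)>\frac1{s+1}+0.034(s-2)\frac{K-1}{K-s}-\frac1K-0.2166-\frac{0.208^{s+1}}{s+1}.$$
The right side exceeds $0.05$ for $s=2$ and $0.004$ for $s=3$. For $s\ge4$, use $\frac{K-1}{K-s}\ge1+\frac3K$ and $\frac1{s+1}+0.034(s-2)\ge0.268$. The right side is then at least
$$0.268-\frac{0.796}{16}-0.2171>0.001 .$$
This completes the proof. ∎

## Appendix B: Proof of Theorem 1

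Fix $K$, $k$ and the points given by Lemma 3. Let $\vartheta=1/(K-2)$. Comparing slopes at the common point (8) shows that $\ell_C=\vartheta\ell_H+(1-\vartheta)\ell_T$.

*Step 1: Splitting two of the lines.* For small $\epsilon>0$ and $1\le j\le k-1$, define $x_j$, $v_j$ and $z'$ by
$$G_{K-1}'(x_j)=G_{K-1}'(\tfrac12)-\frac{j\epsilon}{\vartheta},\qquad G_1'(v_j)=G_1'(\tfrac12)-\frac{j\epsilon}{1-\vartheta},\qquad G_2'(z')=G_2'(z)-(k+\tfrac12)\epsilon .$$
Set $x_k=0$ and $v_k=z'$. Take items $H_j$ of mass $x_j-x_{j+1}$, items $T_j$ of mass $v_j-v_{j+1}$, and an item $C$ of mass $z'$. Their total mass is $x_1+v_1<1$. The sets
$$A_j=\{H_j,\dots,H_{k-1}\},\qquad B_j=\{C,T_j,\dots,T_{k-1}\}$$
have masses $x_j$ and $v_j$.

Impose $\pi=Ka$ on each $H_j$ and $\pi=0$ on each $T_j$, and keep $a_C$ from Lemma 3. Each item has one free coordinate. Choose these coordinates so that the $2k-1$ pairs
$$(K-1,A_j),\qquad(2,\{C\}),\qquad(1,B_j) \tag{11}$$
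are tight. By (4), this is a triangular linear system with nonzero diagonal.

As $\epsilon\to0$, the masses and points of $H_{k-1},C,T_{k-1}$ tend to those of $H,C,T$ in Lemma 3. Call these three items *large* and the others *small*. The small items have masses tending to zero. Their coordinates $a$ are difference quotients of $G_{K-1}$ or of $-G_1$, so their points have the following limits.

- Each small $H_j$ tends to $(h,Kh)$. This point is on $\ell_H$ to the right of $a^*$, and hence strictly above $\ell_C$ and $\ell_T$.
- Each small $T_j$ tends to $(-\frac{K-1}2,0)$. This point is on $\ell_T$ to the left of $a^*$, and hence strictly above $\ell_C$ and $\ell_H$.

Both limits are strictly above $\ell_{s,\emptyset}(a)=sa$ for every coded $s$. For small $\epsilon$, all items have $a<1$ and satisfy the corresponding conditions in (9).

We claim that, for small $\epsilon$, every nonempty coded pair $(s,A)$ outside (11) has positive slack. If the large part of $A$ has positive slack at level $s$ in Lemma 3, the claim follows by continuity. Otherwise the large part has slack exactly zero, and there are three cases.

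- The large part is empty, or it is $\{C\}$ with $s=2$. Every small item is above the line of the large part by a margin bounded away from zero, so (5) proves the claim.
- The large part is $\{H_{k-1}\}$ with $s=K-1$. Let $A'$ consist of the items $H_j$ in $A$, and let $U$ be the union of their intervals $[x_{j+1},x_j]$. Then
$$\sigma_{K-1}(A')=\int_UG'_{K-1}(\tau)\,d\tau-\int_0^{|U|}G'_{K-1}(\tau)\,d\tau .$$
Since $G'_{K-1}$ is strictly increasing, this is nonnegative, and it vanishes only if $A'$ is some $A_j$. By (5), adding small items $T_j$ strictly increases the slack.
- The large part is $\{C,T_{k-1}\}$ with $s=1$. The same argument applies with $G_1$. Here $U$ is the union of $[0,v_{k-1}]$ and the intervals $[v_{j+1},v_j]$ of the small items $T_j$ in $A$, and adding small items $H_j$ strictly increases the slack.

*Step 2: Adding the alternating items.* Use the affine coordinates
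$$X=\frac{\vartheta(\ell_H(a)-\pi)}{\epsilon},\qquad Y=\frac{(1-\vartheta)(\ell_T(a)-\pi)}{\epsilon}.$$
A point is below the line of $(K-1,A_j)$ exactly when $X>j$, and below the line of $(1,B_j)$ exactly when $Y>j$. It is below the line of $(2,\{C\})$ exactly when $X+Y>k+\frac12$.

For $1\le i\le k-1$, introduce items $E_i$ and $F_i$ with coordinates
$$E_i:\ (X,Y)=(i+0.8,\ k-i-0.2),\qquad F_i:\ (X,Y)=(i+0.2,\ k-i+0.2).$$
None lies on a line of (11). Their points tend to $(a^*,\pi^*)$ as $\epsilon\to0$. By (8), they satisfy $a<1$ and $\pi>\max(0,Ka)$ for small $\epsilon$. Fix such an $\epsilon$ for which Step 1 also holds.

Give each new item mass $\eta>0$. Extend each set in (11) by the new items below its line:
$$\hat A_j=A_j\cup\{E_i,F_i:i\ge j\},\qquad\hat C=\{C,E_1,\dots,E_{k-1}\},$$
$$\hat B_j=B_j\cup\{E_i:i\le k-1-j\}\cup\{F_i:i\le k-j\}.$$
Using the triangular system of Step 1, change the free coordinates of the old items by $O(\eta)$ so that the extended pairs are tight. The lines of (11) depend only on masses, so they do not move. For small $\eta$, the total mass stays below one, and the conditions (9) and $a<1$ persist.

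For small $\eta$, every other nonempty coded pair $(s,A)$ has positive slack. If the old items of $A$ had positive slack in Step 1, this follows by continuity. If $A$ has no old items, it follows from (5) and $\pi>sa$. Otherwise the old items form a pair of (11), with line $\ell$ and extension $\hat A$. Applying (5) to both $A$ and $\hat A$ gives
$$\sigma_s(A)=\sigma_s(A)-\sigma_s(\hat A)=\eta\sum_{i\in A\triangle\hat A}|\pi_i-\ell(a_i)|+O(\eta^2).$$
This is positive unless $A=\hat A$. Fix such an $\eta$.

*Step 3: The unique solution.* Consider a placement with only tight layers. Let $\alpha_j$, $\beta_j$ and $\kappa$ be the weights of $(K-1,\hat A_j)$, $(1,\hat B_j)$ and $(2,\hat C)$. The items $C,E_i,F_i$ cannot use level 0 or level $K$. Writing $E_0=C$, their row sums are
$$\begin{aligned}
E_i:&\quad\kappa+\sum_{j\le i}\alpha_j+\sum_{j\le k-1-i}\beta_j=1, &&0\le i\le k-1,\\
F_i:&\quad\sum_{j\le i}\alpha_j+\sum_{j\le k-i}\beta_j=1, &&1\le i\le k-1 .
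\end{aligned}$$
Comparing $F_i$ with $E_{i-1}$ gives $\alpha_i=\kappa$. Comparing $F_i$ with $E_i$ gives $\beta_{k-i}=\kappa$. All these weights therefore equal $1/k$.

Item $H_j$ then has fraction $j/k$ at level $K-1$, and its remainder must be at level $K$. Item $T_j$ has fraction $j/k$ at level 1, and its remainder must be at level 0. Conversely, these fractions define a placement. Since the families $(\hat A_j)$ and $(\hat B_j)$ are nested, all its layers are tight. By Lemma 1 it is the unique minimizer.

Apply Lemma 2, which adds one uncached class. The memory allocations are as follows.

| Class | uncached | $T_j$ | $C$ | $F_i$ | $E_i$ | $H_j$ |
|---|---|---|---|---|---|---|
| $kK\mu_n$ | $0$ | $j$ | $k+1$ | $k+i(K-2)$ | $k+1+i(K-2)$ | $kK-j$ |

These $4k-2$ numbers are distinct. They run from 0 to $kK-1$ with gaps of at most $K-2$. This proves parts 1 and 2.

The solution $y^*$ is not integral and is the unique solution of JRSM. Every integral $y$ therefore satisfies $r(y)+\gamma m(y)>r(y^*)+\gamma M$. Taking convex combinations, and using the corner property from Lemma 2, proves part 3. ∎

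## Appendix C: Proof of Lemma 4

Let $w$ and $w'$ be $\gamma/K$ times the numbers of files at levels $s$ and $t$. Put
$$f(j)=\phi_j(x)+jw,\qquad\tilde f(j)=\phi_j(v)+jw',\qquad\Delta=s-t.$$
Note that $sx\le u$ and $tv\le u'$.

By subadditivity, moving files to an occupied level costs no more than moving them to the same level when it is empty. Optimality thus implies that $s$ minimizes $f$, that $t$ minimizes $\tilde f$, and that
$$f(s)+\tilde f(t)\le\phi_j(x+v)+j(w+w')\qquad\text{for every level }j. \tag{12}$$

*Part 1.* Take $j=t$ in (12), and use $1-v-\tau\le(1-v)(1-\tau)$. This gives
$$\phi_s(x)+\Delta w\le\phi_t(x+v)-\phi_t(v)\le(K-t)e^{-u'}\int_0^x(1-\tau)^t\,d\tau.$$
From $f(s)\le f(s+1)$ we get
$$w\ge\int_0^x(1-\tau)^s\big(1+(K-s-1)\tau\big)\,d\tau .$$
With $b=(\Delta+1)/(K-t)\le1$, these combine to
$$\int_0^x(1-\tau)^s\big(1+(1-b)\Delta\tau\big)\,d\tau\le e^{-u'}\int_0^x(1-\tau)^t\,d\tau. \tag{13}$$

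In particular, $e^{-u'}$ is at least the mean of $(1-\tau)^s$ on $[0,x]$. This mean is at least $1/(s+1)\ge1/K$. Concavity of the logarithm gives $(1-\tau)^s\ge e^{-u\tau/x}$ on $[0,x]$, so the mean is also at least
$$\frac{1-e^{-u}}u\ge\max\Big\{\frac1{1+u},\,e^{-u/2}\Big\}.$$

*Part 2.* Suppose that $t\ge K/32$. Then $\zeta=K(x+v)\le32(u+u')\le0.0048$.

Write $\Delta=\Delta_1+\Delta_2$ with nonnegative integers, where $\Delta_1$ is as large as possible subject to $\Delta_1x\le(\Delta_2+1)v$. Maximality gives $\Delta_2v\le(\Delta_1+1)x$. Let $j=s-\Delta_1=t+\Delta_2$.

Starting from $f(s)\le f(s+1)$ and $\tilde f(t)\le\tilde f(t-1)$, sum the second difference bound (2). We obtain
$$\begin{aligned}
f(j)-f(s)+\tilde f(j)-\tilde f(t)&\le\Big(1+\frac\zeta3\Big)\frac{x^2\Delta_1(\Delta_1+1)+v^2\Delta_2(\Delta_2+1)}2\\
&\le\Big(1+\frac\zeta3\Big)(\Delta_1+1)(\Delta_2+1)xv .
\end{aligned}$$
By (12), the left side is at least
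$$\phi_j(x)+\phi_j(v)-\phi_j(x+v)=\int_0^x\!\!\int_0^vj(K-j)(1-\tau-\tau')^{j-1}\,d\tau'\,d\tau\ge j(K-j)(1-\zeta)xv .$$
Now $K-j\ge\Delta_1+1$, and $j/(\Delta_2+1)\ge1+(t-1)/K\ge65/64$. Hence $\frac{65}{64}(1-\zeta)\le1+\zeta/3$, which is false for $\zeta\le0.0048$.

*Part 3.* Let $Q=u+s/K$. We have $b\le2s/K$. For $0\le\tau\le x$, Bernoulli's inequality gives
$$(1-\tau)^\Delta\big(1+(1-b)\Delta\tau\big)\ge1-\Delta^2\tau^2-b\Delta\tau\ge1-2uQ .$$
By (13), $1-e^{-u'}\le2uQ$. Since $u'\le1$, this implies $u'\le4uQ$.

Next, $\tilde f(t)\le\tilde f(0)$ gives $w'\le v+G_t(v)/t$. Taking $j=s$ in (12) gives $\phi_t(v)\le(K-s)e^{-u}v+\Delta w'$. Since $\phi_t(v)=(K-t)v-G_t(v)$, we conclude that
$$(K-s)(1-e^{-u})v\le\frac stG_t(v)\le\frac{sKv^2}2 .$$
As $K-s\ge K/2$ and $1-e^{-u}\ge u/2$, it follows that $u\le2sv$. Then $tv\le u'\le4uQ\le8svQ$, so $t\le8sQ$. Therefore $u'+t/K\le8Q^2$. ∎

## Appendix D: Proof of Theorem 2, Part 2

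*Step 1: A sufficient condition.* Consider items indexed by consecutive integers, with $q_i\ge2q_{i-1}$ and largest mass at most $\frac14$. Let $f_i(s)=\phi_s(q_i)+sw_i$ and $c_i=\min_sf_i(s)$, so that $0<c_i\le Kq_i$. Suppose that there are levels $R_i$ with
$$\psi_{R_i}(2q_i)>c_j/q_j\qquad\text{for all }j<i, \tag{14}$$
$$f_i(s)>\sum_{j\le i}c_j\qquad\text{for all }s>R_i. \tag{15}$$

Let $A$ have at least two items, and let $i$ be its largest index. Then $q(A)\le2q_i$. For $s\le R_i$, (14) gives
$$\phi_s(q(A))+s\,w(A)\ge f_i(s)+\psi_{R_i}(2q_i)\,q(A\setminus\{i\})>c(A).$$
For $s>R_i$, the left side is at least $f_i(s)>c(A)$ by (15). Thus all such pairs have positive slack. Singletons have nonnegative slack by the definition of $c_i$.

The conditions are strict, so we may perturb the prices until each $f_i$ has a unique minimizer. These minimizers are distinct, since otherwise subadditivity would give a two-item set with nonpositive slack. The only placement with tight layers therefore puts each item entirely at its own level. Lemmas 1 and 2 now give the required base-case, with at least as many groups as there are items.

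*Step 2: Choice of masses.* Let $n_1\ge0$ and $n_2\ge4$, and index the items by $3-n_1\le i\le n_2$. Define
$$u_3=4,\qquad u_{i-1}=2^{17u_i}\quad(i\le3),\qquad u_i=2^{8-2^i}\quad(i\ge4),$$
$$q_{n_2}=u_{n_2},\qquad q_{i-1}=2^{-6}u_i^2q_i\quad(i\ge4),\qquad q_{i-1}=q_i/2\quad(i\le3).$$
The numbers $t_i=u_i/q_i$ are powers of two, with $t_{n_2}=1$ and $t_{i-1}\ge2t_i$. Assume that
$$K\ge8t_{3-n_1}. \tag{16}$$

*Step 3: The items $i\le3$.* Put $w_i=K/t_i^2$ and $R_i=4t_i\le K/2$. Then $c_i\le f_i(t_i)<2K/t_i$, so $c_i/q_i<2K/u_i\le K/2$.

For $s>R_i$ we have $f_i(s)>4K/t_i>\sum_{j\le i}c_j$, which is (15). Since $1-x\ge4^{-x}$ on $[0,\frac12]$,
$$\psi_{R_i}(2q_i)\ge K\,2^{-16u_i-1}>2K/u_{i-1}.$$
This gives (14).

*Step 4: The items $i\ge4$.* Put $R_i=2t_i$, and choose $w_i>0$ so that $f_i(R_i)=f_i(0)=Kq_i$. By (2), $f_i$ is convex, so $f_i(s)\ge Kq_i$ for $s>R_i$.

Let $\xi=(1-\tau)^{t_i}$. On $[0,q_i]$ we have $1-\xi\ge t_i\tau/2$, because $u_i\le1$. Hence
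$$Kq_i-c_i\ge\frac{f_i(0)+f_i(2t_i)}2-f_i(t_i)=\int_0^{q_i}\Big[\frac K2(1-\xi)^2+t_i\xi(1-\xi)\Big]d\tau\ge\frac{Kq_iu_i^2}{24}. \tag{17}$$
Since $\sum_{j<i}c_j\le2Kq_{i-1}=Kq_iu_i^2/32$, this proves (15).

By (16), $Kq_i\ge Kq_3\ge1$, so $t_i/K\le u_i$. Therefore
$$\psi_{R_i}(2q_i)\ge K(1-2t_i/K)(1-4u_i)\ge K(1-6u_i).$$
This exceeds $K/2$, which proves (14) for $j\le3$. For $4\le j<i$, we have $u_j^2\ge u_{i-1}^2=256u_i$. Then (17) gives $c_j/q_j<K(1-6u_i)$, and (14) holds again.

*Step 5: Counting the items.* Since $2^{-6}u_i^2\ge2^{-2^{i+1}}$ for $i\ge4$, we have $q_3\ge2^{-5\cdot2^{n_2}}$. Also, $8t_{3-n_1}=2^{n_1+3}u_{3-n_1}/q_3$. Condition (16) thus holds if
$$2^{5\cdot2^{n_2}}\le\sqrt K\qquad\text{and}\qquad2^{n_1+3}u_{3-n_1}\le\sqrt K .$$
For large $K$, take $n_1$ and $n_2$ maximal subject to these bounds. Then $n_2\ge\log_2\log_2K-O(1)$.

Maximality of $n_1$ gives $\sqrt K<2^{n_1+4}u_{2-n_1}\le u_{2-n_1}^2$. For $i\le3$ we have $\log_2(19u_{i-1})\le19u_i$, so $\log^*u_{2-n_1}\le n_1+O(1)$. It follows that $n_1\ge\log^*K-O(1)$.

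The number of items is therefore $n_1+n_2-2\ge\Lambda(K)-O(1)$. For the finitely many remaining values of $K$, use one fully cached file and enlarge the constant $c$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," arXiv:1308.0178.

[4] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[5] S. Jin, Y. Cui, H. Liu, and G. Caire, "Structural properties of uncoded placement optimization for coded delivery," arXiv:1707.07146.

[6] A. M. Daniel and W. Yu, "Optimization of heterogeneous coded caching," arXiv:1708.04322.

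[7] S. A. Saberali, L. Lampe, and I. Blake, "Full characterization of optimal uncoded placement for the structured clique cover delivery of nonuniform demands," arXiv:1804.00807.

[8] Y. Deng and M. Dong, "Fundamental structure of optimal cache placement for coded caching with nonuniform demands," arXiv:1912.01082.

[9] Y. Deng and M. Dong, "Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands," arXiv:2103.09925.

[10] E. Ozfatura and D. Gündüz, "Uncoded caching and cross-level coded delivery for non-uniform file popularity," arXiv:1802.01135.

[11] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964.

[12] C. Chekuri and A. Ene, "Submodular cost allocation problem and applications," arXiv:1105.2040.

[13] A. K. Chakravarty, J. B. Orlin, and U. G. Rothblum, "Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment," *Oper. Res.*, vol. 33, no. 4, 1985.

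[14] E. Lampiris, B. Serbetci, T. Spyropoulos, G. Caire, and P. Elia, "Multi-transmitter coded caching networks with transmitter-side knowledge of file popularity," arXiv:2103.11623.
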